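# Exact Surrogate Derivatives of Nonlinear Programs with Nonisolated Minimizers and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based tuning of optimization-based controllers requires derivatives of solutions of nonlinear programs, and these programs are often degenerate. Zuliani, Balta, and Lygeros proposed differentiating a regularized program instead. They proved that the resulting surrogate is the true derivative under linear independence of the active gradients and strong second-order sufficiency. We replace both hypotheses by uniform quadratic growth of the exact penalty function, which allows nonisolated minimizers and involves no constraint qualification. We give a necessary and sufficient condition for the solution set to have a nonempty directional derivative, and we compute that derivative. When the condition fails, the set moves at a square-root rate, with an explicit limit. We also introduce a regularization whose derivative equals that of the minimizer nearest to the nominal one, for every proximal weight, whenever the second-order model is convex.

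## I. Introduction

Model Predictive Control (MPC) computes each input from a nonlinear program (NLP) that depends on the measured state and on tuning parameters. Tuning the controller by gradient descent [2] requires the derivative of the solution of this NLP. Redundant actuators, redundant constraints, and linear cost terms can make minimizers and multipliers nonunique, and the implicit function theorem then no longer applies.

Zuliani, Balta, and Lygeros [1] regularize the NLP along its degenerate subspaces and use the derivative of the regularized solution as a surrogate. Their main result, [1, Theorem 1], states that the surrogate is exact under the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). Under these hypotheses the degenerate subspaces are trivial, so the theorem leaves the degenerate case open. Examples 1 and 3 below show that the surrogate can be wrong there.

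We prove exactness for degenerate problems under a uniform growth condition that is strictly weaker than LICQ together with SSOSC. There are three contributions.

1. We determine the leading-order motion of the whole solution set, and characterize when it is linear in the perturbation (Theorem 1). This requires no constraint qualification, strict complementarity, convexity, or uniqueness.
2. We construct a regularized problem that, when the second-order model is convex, is directionally differentiable even without growth (Proposition 2) and is exact with growth (Theorem 1).
3. Under a constant rank condition, we prove Lipschitz stability of the solution set and reduce its derivative to a quadratic program (QP). The linear system of [1] is then exact whenever the nearest minimizer is differentiable (Theorem 2). This contains [1, Theorem 1].

*Related work.* Jittorntrum [3] obtained directional derivatives under LICQ and SSOSC. Ralph and Dempe [4] allowed nonunique multipliers by assuming the Mangasarian–Fromovitz constraint qualification (MFCQ), constant rank, and SSOSC at every multiplier. A recent survey is [5].

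The linear and square-root models that we use, and the duality argument behind them, come from [6]–[9]. These works combine a possibly directional MFCQ with second-order sufficient conditions. They show that limits of rescaled solutions solve the model, which gives a derivative when the model has a unique solution. For nonisolated minimizers, [10]–[12] obtain upper stability estimates and expansions of the optimal value. Ioffe [11] works, as we do, with an unconstrained composite reformulation. To identify the derivative of the nearest minimizer, one also needs every solution of the model to be realized by exact minimizers. We prove this converse.

Derivatives along nonisolated minimizers also arise in bilevel optimization. Arbel and Mairal [13] treat unconstrained Morse–Bott functions. Kwon et al. [14] use a uniform error bound on a fixed convex feasible set, together with LICQ and strict complementarity. Masiha et al. [15] differentiate a selected point of a manifold of minimizers. In our setting the constraints may move and be degenerate, and the solution set may have corners or change dimension.

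*Notation.* Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $z_+=\max(z,0)$. We write $\Pi_{\mathcal P}$ for the orthogonal projector onto $\mathcal P$ and $N_Y(\mu)$ for the normal cone to $Y$ at $\mu$. Convergence of sets, $A_t\to A$, is in the Painlevé–Kuratowski sense. For nonempty closed $A$ it is equivalent to $\operatorname{dist}(v,A_t)\to\operatorname{dist}(v,A)$ for all $v$.

We use Hoffman's bound [16] in the following form. If $P=\{x:Ax\le b\}$ is nonempty, then $\operatorname{dist}(x,P)\le C\|(Ax-b)_+\|$, where $C$ is the largest value of $1/\sigma_{\min}(A_{\mathcal J})$ over linearly independent sets $\mathcal J$ of rows.

## II. Problem statement

We study

$$
\operatorname*{minimize}_x\ f_\theta(x)\quad\text{subject to}\quad g_\theta(x)\le0,\quad h_\theta(x)=0, \tag{$P_1(\theta)$}
$$

whose data are $C^2$ in $(x,\theta)$. Fix a parameter $\bar\theta$, a local minimizer $\bar x$ of $P_1(\bar\theta)$, and a compact neighborhood $B$ of $\bar x$ on which $\bar x$ is optimal. Let $V(\theta)$ and $X(\theta)$ be the optimal value and the solution set of $P_1(\theta)$ restricted to $B$. Points of $X(\theta)$ interior to $B$ are local minimizers of $P_1(\theta)$.

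Let $x(\theta)$ be any point of $X(\theta)$ nearest to $\bar x$. This is the selection that motivates the regularization in [1]. We seek

$$
x'(\bar\theta;d)=\lim_{t\downarrow0}\frac{x(\bar\theta+td)-\bar x}{t}.
$$

For $\kappa>0$, define the constraint violation and the penalty function

$$
r_\theta(x)=\|g_\theta(x)_+\|_1+\|h_\theta(x)\|_1,\qquad \varphi_\theta=f_\theta+\kappa r_\theta .
$$

**Assumption 1** (Uniform growth on a set $\Theta\ni\bar\theta$). There are $\kappa,\gamma>0$ such that, for all $(x,\theta)$ near $(\bar x,\bar\theta)$ with $\theta\in\Theta$, the set $X(\theta)$ is nonempty and

$$
\varphi_\theta(x)\ge V(\theta)+\gamma\operatorname{dist}(x,X(\theta))^2. \tag{1}
$$

The inequality persists when $\kappa$ is increased. Whenever Assumption 1 is in force, $\kappa$ denotes any value for which it holds.

## III. Preliminaries on models of NLPs

Let $\mathcal I$ index the inequalities active at $(\bar x,\bar\theta)$. Let $c_\theta$ stack $g_{\theta,\mathcal I}$ and $h_\theta$, and put $\mathcal L_\theta(x,\mu)=f_\theta(x)+\mu^\top c_\theta(x)$. Derivatives written without a base point are taken at $(\bar x,\bar\theta)$. Set

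$$
\Gamma=\nabla_xc,\qquad G=\nabla_\theta c,\qquad H_\mu=\nabla^2_{xx}\mathcal L(\mu),\qquad S_\mu=\nabla^2_{\theta x}\mathcal L(\mu).
$$

The set of Lagrange multipliers is $\mathcal M=\{\mu:\mu_{\mathcal I}\ge0,\ \nabla_x\mathcal L(\mu)=0\}$. A multiplier satisfies strict complementarity (SCS) if $\mu_{\mathcal I}>0$. The subspace $\mathcal K_+(\mu)$ consists of all $p$ with $\Gamma_ip=0$ for the equalities and for the inequalities with $\mu_i>0$.

**Definition 1.** The *constant rank constraint qualification* (CRCQ) holds if every set of rows of $\nabla_xc_\theta(x)$ has constant rank for $(x,\theta)$ near $(\bar x,\bar\theta)$.

This is the version used in [4]. The version in [1] keeps $\theta=\bar\theta$ fixed.

Let $Y$ be the box with $\mu_i\in[0,\kappa]$ for the inequalities and $\mu_i\in[-\kappa,\kappa]$ for the equalities. Near $(\bar x,\bar\theta)$,

$$
\varphi_\theta(x)=\max_{\mu\in Y}\mathcal L_\theta(x,\mu). \tag{2}
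$$

Throughout, we assume that the polytope $\Lambda=\mathcal M\cap Y$ is nonempty. This is automatic if $\bar x$ locally minimizes $\varphi_{\bar\theta}$, as it does under Assumption 1. Indeed, then $\max_{\mu\in Y}\nabla_x\mathcal L(\mu)v\ge0$ for all $v$, so the compact convex set $\{\nabla_x\mathcal L(\mu):\mu\in Y\}$ contains $0$.

The first- and second-order terms of the Lagrangian in $(x,\theta)$ are

$$
m_\mu(v,d)=\nabla_x\mathcal L(\mu)v+\nabla_\theta\mathcal L(\mu)d,\qquad
q_\mu(v,d)=\tfrac12\nabla^2\mathcal L(\mu)[(v,d),(v,d)].
$$

Linear programming duality gives

$$
\ell(d):=\min_v\max_{\mu\in Y}m_\mu(v,d)=\max_{\mu\in\Lambda}\nabla_\theta\mathcal L(\mu)d. \tag{3}
$$

Let $\mathcal C(d)$ be the set of minimizers on the left and $\Lambda(d)$ the set of maximizers on the right. Both are nonempty polyhedra. For any $\mu\in\Lambda(d)$ we have $m_\mu(\cdot,d)\equiv\ell(d)$, and hence

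$$
\mathcal C(d)=\{v:\Gamma v+Gd\in N_Y(\mu)\}. \tag{4}
$$

Since $\Lambda(0)=\Lambda$, the cone $\mathcal C(0)$ is the recession cone of $\mathcal C(d)$. It is the usual critical cone if some multiplier has $\|\mu\|_\infty<\kappa$. The second-order model and its solution set are

$$
Q_d(v)=\max_{\mu\in\Lambda(d)}q_\mu(v,d),\qquad D(d)=\operatorname*{argmin}_{v\in\mathcal C(d)}Q_d(v). \tag{5}
$$

The next result gives a test for Assumption 1 whose second-order part involves only the nominal point.

**Proposition 1.** *Suppose that*

$$
f_\theta(x)=a^\top x+\hat f_\theta(Ex),\qquad c_\theta(x)=Ax+\hat c_\theta(Ex),
$$

*with constant $a,A,E$ and jointly $C^2$ functions $\hat f,\hat c$. Suppose also that:*

1. *for some $\beta>0$ and all $(x,\theta)$ near $(\bar x,\bar\theta)$ with $\theta\in\Theta$, the distance from $x$ to the feasible set of $P_1(\theta)$ is at most $\beta r_\theta(x)$;*
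2. *$p^\top H_\mu p>0$ for all $\mu\in\mathcal M$ and all $p\in\mathcal K_+(\mu)$ with $Ep\ne0$.*

*Then Assumption 1 holds on $\Theta$ when $B$ is a sufficiently small ball centered at $\bar x$.*

The proof is in Appendix B. Condition 1 follows from MFCQ [17]. By Hoffman's bound, it also holds on the set of feasible parameters when the constraints are linear with a constant matrix.

With $E=I$, Proposition 1 covers the hypotheses of [1, Theorem 1], [3], and [4]. Other choices of $E$ allow nonisolated minimizers. Convex QPs with parametric right-hand sides satisfy condition 2 automatically. In an MPC problem whose inputs are unpenalized and enter linearly with constant coefficients, $E$ can select the states. The redundant-actuator example of [1] has this structure.

We next recall the surrogate of [1]. Fix $\mu\in\mathcal M$, let $\mathcal U=\ker\Gamma^\top$, and let $\mathcal P$ be the span of the critical directions $p$ with $p^\top H_\mu p=0$. For $\rho_1,\rho_2>0$, the surrogate Jacobian $J$ solves

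$$
\begin{bmatrix}H_\mu+\rho_1\Pi_{\mathcal P}&\Gamma^\top\\ \Gamma&-\rho_2\Pi_{\mathcal U}\end{bmatrix}
\begin{bmatrix}J\\ Z\end{bmatrix}
=-\begin{bmatrix}S_\mu\\ G\end{bmatrix}. \tag{6}
$$

**Example 1.** At $\bar\theta=0$, consider

$$
\operatorname*{minimize}\ x_2\quad\text{subject to}\quad(x_1-\theta)^2\le x_2,\quad(x_1+\theta)^2\le x_2 .
$$

The unique solution is $x(\theta)=(0,\theta^2)$, whose derivative at $0$ vanishes. The multipliers are $(\alpha,1-\alpha)$ with $\alpha\in[0,1]$. For $0<\alpha<1$, SCS, SSOSC, and both standing assumptions of [1] hold.

Here $\mathcal P=\{0\}$, $H_\mu=\operatorname{diag}(2,0)$, and $S_\mu=(2-4\alpha,0)^\top$. Thus (6) returns $J=(2\alpha-1,0)^\top$ for all $\rho_1,\rho_2$, which is wrong unless $\alpha=1/2$. △

## IV. Regularizing the NLP

Example 1 suggests that the regularization should not be anchored at a single multiplier. For $\rho,R>0$, consider instead

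$$
\operatorname*{minimize}_x\ \varphi_\theta(x)+\rho\|x-\bar x\|^{5/2}\quad\text{subject to}\quad\|x-\bar x\|\le R\|\theta-\bar\theta\|. \tag{$P_2(\theta)$}
$$

This problem always has a minimizer. Denote any choice by $x^\rho(\theta)$, and note that $x^\rho(\bar\theta)=\bar x$.

For a perturbation of size $t$, the proximal term is of order $t^{5/2}$. It is negligible compared with the second-order model, so it causes no bias. It also dominates a Taylor remainder of order $t^3$, so it decides among the minimizers of the model. This is an instance of Tikhonov, or viscosity, selection [18].

The following condition makes the selected direction unique.

**Assumption 2.** The function $Q_d$ is convex on $\mathcal C(d)$.

Assumption 2 holds for convex programs. For large $\kappa$, it also holds if the linearized constraints are feasible in the direction $d$ and $H_\mu$ is positive semidefinite on $\mathcal K_+(\mu)$ for all $\mu\in\mathcal M$. To see this, note that $\max_{\mu\in\mathcal M}\nabla_\theta\mathcal L(\mu)d$ is then attained, and we may take $\kappa$ larger than the norm of a maximizer. By (4), all points of $\mathcal C(d)$ satisfy the linearized constraints. By (4) again, their differences lie in $\mathcal K_+(\mu)$ for each $\mu\in\Lambda(d)$, so $Q_d$ is a maximum of functions that are convex on $\mathcal C(d)$.

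In particular, the hypotheses of Proposition 1 on the ray $\{\bar\theta+td:t\ge0\}$ imply both assumptions for large $\kappa$.

## V. Derivatives of the regularized and the original NLP

We first differentiate $P_2$ without assuming growth, or even feasibility of the perturbed NLP.

**Proposition 2.** *Suppose the data have locally Lipschitz second derivatives. Let $\rho>0$ and $R\|d\|>\operatorname{dist}(0,\mathcal C(d))$. Then every cluster point of $(x^\rho(\bar\theta+td)-\bar x)/t$ as $t\downarrow0$ is a least-norm solution of*

$$
\operatorname*{minimize}\ Q_d(v)\quad\text{subject to}\quad v\in\mathcal C(d),\quad\|v\|\le R\|d\|. \tag{7}
$$

*Under Assumption 2 the least-norm solution is unique, so $x^{\rho\,\prime}(\bar\theta;d)$ exists and is independent of $\rho$.*

The proof is in Appendix C. By (4) and Hoffman's bound, one sufficiently large $R$ works for all $d\neq0$. As in [1], the regularized problem is never solved. Its derivative is obtained from the linear program (3), the program (7), and a least-norm problem, all built from nominal first and second derivatives.

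Our main result relates this surrogate to the true solutions. The deciding condition is

$$
\max_{\mu\in\Lambda(d)}p^\top H_\mu p\ge0\qquad\text{for all }p\in\mathcal C(0). \tag{8}
$$

The classical theory uses the strict form of (8) as a sufficient condition [6], [7], [9]. Under Assumption 1, the nonstrict form is both necessary and sufficient.

**Theorem 1.** *Let $d\ne0$, and let Assumption 1 hold on the ray $\{\bar\theta+td:t\ge0\}$.*

1. *If (8) holds, then $D(d)\neq\emptyset$ and*
$$
\frac{X(\bar\theta+td)-\bar x}{t}\to D(d)\qquad(t\downarrow0). \tag{9}
$$
*If the second derivatives are locally Lipschitz, then also $\operatorname{dist}(\bar x+tv,X(\bar\theta+td))=O(t^{3/2})$ for each $v\in D(d)$.*

2. *Suppose that (8) holds and that $D(d)$ has a unique element $v^*$ of least norm. Both are true under Assumption 2. Then, for all $\rho>0$ and all $R>\|v^*\|/\|d\|$, both directional derivatives exist and*
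$$
x^{\rho\,\prime}(\bar\theta;d)=x'(\bar\theta;d)=v^*.
$$

3. *If (8) fails, then*
$$
\frac{X(\bar\theta+td)-\bar x}{\sqrt t}\to\operatorname*{argmin}_{p\in\mathcal C(0)}\ \max_{\mu\in\Lambda}\Big\{\tfrac12p^\top H_\mu p+\nabla_\theta\mathcal L(\mu)d\Big\}.
$$
*The limit is nonempty, closed, and does not contain $0$. Hence no selection of $X$ through $\bar x$ has a derivative in the direction $d$.*

The proof is in Appendix D. Under CRCQ the third case cannot occur, and one multiplier per direction suffices.

**Theorem 2.** *Suppose that CRCQ holds and that Assumption 1 holds on a neighborhood of $\bar\theta$.*

1. *There is $L>0$ such that*
$$
\operatorname{dist}(x_0,X(\theta_1))\le L\|\theta_1-\theta_0\|
$$
*for all $\theta_0,\theta_1$ near $\bar\theta$ and all $x_0\in X(\theta_0)$ near $\bar x$. Moreover, (8) holds for every $d$, and $(X(\bar\theta+td')-\bar x)/t\to D(d)$ as $t\downarrow0$ and $d'\to d$.*

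2. *The function $\mu\mapsto\nabla_\theta\mathcal L(\mu)d$ attains its maximum on $\mathcal M$. For any maximizer $\mu$, the set $D(d)$ is the solution set of*
$$
\begin{aligned}
\operatorname*{minimize}_v\quad&\tfrac12v^\top H_\mu v+v^\top S_\mu d\\
\text{subject to}\quad&(\Gamma v+Gd)_i\le0\quad\text{for } i\in\mathcal I\text{ with }\mu_i=0,\\
&(\Gamma v+Gd)_i=0\quad\text{for all other }i.
\end{aligned} \tag{10}
$$

3. *If $x(\cdot)$ is differentiable at $\bar\theta$, then for every $\mu\in\mathcal M$ and all $\rho_1,\rho_2>0$, system (6) is nonsingular and gives $J=\nabla_\theta x(\bar\theta)$.*

4. *If some multiplier satisfies SCS, then $x(\cdot)$ is differentiable at $\bar\theta$ if and only if $\operatorname{range}G\subseteq\operatorname{range}\Gamma$.*

The proof is in Appendix E. Under LICQ and SSOSC, CRCQ holds, Proposition 1 supplies Assumption 1, and (10) is the QP that defines the surrogate directional derivative in [1]. Theorem 2 therefore contains [1, Theorem 1].

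When the least-norm elements of the sets $D(d)$ are unique, item 1 makes $x(\cdot)$ directionally differentiable in the sense of Hadamard. The chain rule then applies along a closed-loop trajectory in which each MPC call returns the minimizer nearest to its nominal one.

## VI. Examples

In all examples, $\bar x=0$, $\bar\theta=0$, and $\kappa\ge2$ is large enough for (1) whenever Assumption 1 is claimed.

**Example 2** (Example 1, continued). Proposition 1 applies with $E=I$. We have $\mathcal C(d)=\{v:v_2=0\}$ and $Q_d(v)=(|v_1|+|d|)^2$, so the new surrogate gives the correct value $v^*=0$. The example also shows that item 3 of Theorem 2 fails if constant rank is required only in $x$. △

**Example 3** (A saturated redundant actuator). Minimize $\frac12(x_1+x_2-\theta)^2$ subject to $x_1\le0$. Proposition 1 applies with $E=[1\ \ 1]$, and

$$
D(1)=\{v:v_1+v_2=1,\ v_1\le0\}.
$$

Theorem 1 gives $x^{\rho\,\prime}(0;1)=x'(0;1)=(0,1)$ for all $\rho>0$ and $R>1$.

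The QP of [1, Proposition 3] adds $\frac{\rho_1}{4}(v_1-v_2)^2$ to the model and returns $(0,2/(2+\rho_1))$. It therefore misestimates even the total input $x_1+x_2$, which is the same at all minimizers. △

**Example 4** (A soft tolerance constraint). For $x=(y,z)\in\mathbb R^2\times\mathbb R$ and $\theta=(b,\eta)\in\mathbb R^2\times\mathbb R$, consider

$$
\operatorname*{minimize}\ z\quad\text{subject to}\quad z\ge0,\quad z\ge\|y-b\|^2-\eta^2 .
$$

The solution set is a disc that shrinks to a point at $\eta=0$, and CRCQ fails. Put $\pi=(\|y-b\|^2-\eta^2)_+$. Then $V=0$ and $\varphi_\theta\ge\pi+|z-\pi|$. For $|z|\le1$,

$$
\operatorname{dist}(x,X(\theta))^2\le\pi+|z|\le2\varphi_\theta(x),
$$

so Assumption 1 holds. The model is $Q_d(v)=(\|v_y-d_b\|^2-d_\eta^2)_+$ on $\{v_z=0\}$. For $d_b\ne0$, Theorem 1 gives

$$
v_y^*=\big(1-|d_\eta|/\|d_b\|\big)_+\,d_b .
$$

This derivative is not piecewise linear in $d$, so no finite family of linear systems such as (6) can produce it. △

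**Example 5** (Sharpness). The first problem is a variant of an example of Gauvin and Tolle [19]: minimize $x_2$ subject to $\pm(x_1^2-\theta)\le x_2$. With $\pi=|x_1^2-\theta|$, an estimate like that of Example 4 gives (1) with $\gamma=1/2$.

For $d=1$, the only multiplier in $\Lambda(d)$ has $H_\mu=\operatorname{diag}(-2,0)$, so (8) fails. Accordingly, $X(t)=\{(\pm\sqrt t,0)\}$. If $\theta$ is replaced by $\theta^3$, then (8) holds, $D(1)=\{0\}$, and $X(t)=\{(\pm t^{3/2},0)\}$. Thus the rate in Theorem 1 cannot be improved.

Next, for $a\in\mathbb R$ and $\epsilon>0$, consider the unconstrained costs

$$
|x-a\theta|^{2+\epsilon}\qquad\text{and}\qquad\theta^2(x-a\theta)^2 .
$$

The first has uniform growth of order $2+\epsilon$. The second has quadratic growth for each $\theta$, but not uniformly in $\theta$. In both cases $x(\theta)=a\theta$, while all derivatives up to order two vanish at the origin for every $a$. Hence, if the exponent in (1) is raised or uniformity is dropped, no rule based on nominal first and second derivatives can always be exact. △

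## VII. Conclusion

Under uniform quadratic growth, nominal second-order data decide whether the solution set moves at a linear or a square-root rate, and determine its rescaled limit in both cases. For convex second-order models, a proximal term of order $5/2$ recovers the derivative of the nearest minimizer without bias. Under constant rank, the linear system of [1] is exact whenever that minimizer is differentiable. Without constant rank our derivatives are taken along rays, and we make no claim about a closed-loop chain rule. Convergence of policy optimization driven by these derivatives is not addressed here.

## Appendix

### A. Analysis

To treat the linear and square-root scales together, fix $\delta,\delta'$ and let $\theta(s)=\bar\theta+s\delta+s^2\delta'$ for $s\ge0$. Define

$$
\Phi_s(v)=\frac{\varphi_{\theta(s)}(\bar x+sv)-V(\bar\theta)-s\ell(\delta)}{s^2},
$$

$$
n_\mu(v)=q_\mu(v,\delta)+\nabla_\theta\mathcal L(\mu)\delta',\qquad\Psi(v)=\max_{\mu\in\Lambda(\delta)}n_\mu(v).
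$$

The function $\Psi$ is locally Lipschitz. Below, $\varepsilon(s)$ denotes any quantity that is $o(1)$ as $s\downarrow0$, and is $O(s)$ if the second derivatives of the data are locally Lipschitz. The first lemma is the penalty form of the classical upper and lower estimates in [9, Chapter 4].

**Lemma 1.**

1. *If $v_s$ is bounded, then $\Phi_s(v_s)\ge\Psi(v_s)+\varepsilon(s)$. If, in addition, $\Phi_s(v_s)$ is bounded above, then $\operatorname{dist}(v_s,\mathcal C(\delta))=O(s)$. The same holds along sequences $s_k\downarrow0$.*
2. *For each $v\in\mathcal C(\delta)$ there is $w$ with $\Phi_s(v+sw)\le\Psi(v)+\varepsilon(s)$. One may replace $w$ by $w+\tau(v_0-v)$ for any $v_0\in\mathcal C(\delta)$ and $\tau\ge0$.*

*Proof.* We have $\mathcal L_{\bar\theta}(\bar x,\mu)=V(\bar\theta)$ for every $\mu$. By (2) and Taylor's theorem, uniformly for bounded $v$,

$$
\Phi_s(v)=\max_{\mu\in Y}\left\{\frac{m_\mu(v,\delta)-\ell(\delta)}{s}+n_\mu(v)\right\}+\varepsilon(s). \tag{11}
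$$

Restricting the maximum to $\Lambda(\delta)$ gives the lower bound. If $\Phi_s(v_s)$ is bounded above, then $m_\mu(v_s,\delta)\le\ell(\delta)+O(s)$ at every vertex $\mu$ of $Y$. The inequalities $m_\mu(\cdot,\delta)\le\ell(\delta)$ at these vertices define $\mathcal C(\delta)$, so Hoffman's bound proves item 1.

For item 2, let $Y_v$ be the face of $Y$ on which $m_\mu(v,\delta)=\ell(\delta)$. Since $Y_v\cap\Lambda=\Lambda(\delta)$, linear programming duality gives

$$
\min_w\max_{\mu\in Y_v}\{\nabla_x\mathcal L(\mu)w+n_\mu(v)\}=\Psi(v),
$$

and the minimum is attained. If $w$ is a minimizer, so is $w+\tau(v_0-v)$, because $\nabla_x\mathcal L(\mu)(v_0-v)=m_\mu(v_0,\delta)-\ell(\delta)\le0$ on $Y_v$.

Evaluate (11) at $v+sw$. The expression in braces is affine in $\mu$, so it suffices to consider vertices of $Y$. At vertices outside $Y_v$ it tends to $-\infty$. At vertices in $Y_v$ it is at most $\Psi(v)+O(s)$. ∎

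Assumption 1 has two immediate consequences. First, for $\delta=\delta'=0$ it gives $\Phi_s\ge0$ on bounded sets for small $s$. Item 2 of Lemma 1 then yields

$$
\max_{\mu\in\Lambda}p^\top H_\mu p\ge0\qquad\text{for all }p\in\mathcal C(0), \tag{12}
$$

which is (8) for $d=0$. Second, compactness of $B$ gives $\liminf_{\theta\to\bar\theta}V(\theta)\ge V(\bar\theta)$. Evaluating (1) at $\bar x$ therefore shows that

$$
x(\theta)\to\bar x\qquad\text{as }\theta\to\bar\theta\text{ in }\Theta. \tag{13}
$$

**Lemma 2.** *Suppose that Assumption 1 holds along $\theta(s)$ and that (8) holds with $\delta$ in place of $d$. Then $\Psi$ attains its minimum $\Psi^*$ over $\mathcal C(\delta)$. The sets $D_s=(X(\theta(s))-\bar x)/s$ converge to the set $D$ of minimizers, and*

$$
\Psi(v)\ge\Psi^*+\gamma\operatorname{dist}(v,D)^2\qquad\text{for all }v\in\mathcal C(\delta). \tag{14}
$$

*With locally Lipschitz second derivatives, $\operatorname{dist}(v,D_s)=O(\sqrt s)$ for each $v\in D$.*

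*Proof. Step 1: $\operatorname{dist}(0,D_s)$ stays bounded.* Suppose not. Then there are $s_k\downarrow0$ such that $x_k=x(\theta(s_k))$ and $e_k=\|x_k-\bar x\|$ satisfy $s_k/e_k\to0$. By (13), $e_k\to0$. After passing to a subsequence, $(x_k-\bar x)/e_k\to p$.

Fix $v_0\in\mathcal C(\delta)$. By (11), $\Phi_s(v_0)$ is bounded above. The point $\bar x+s_kv_0$ is at distance $e_k+o(e_k)$ from $X(\theta(s_k))$, so (1) gives

$$
V(\theta(s_k))\le V(\bar\theta)+s_k\ell(\delta)-\gamma e_k^2+o(e_k^2).
$$

By (2), the left side is at least $\mathcal L_{\theta(s_k)}(x_k,\mu)$ for every $\mu\in Y$. Expanding to first order and dividing by $e_k$ gives $\nabla_x\mathcal L(\mu)p\le0$ for all $\mu\in Y$. Thus $p\in\mathcal C(0)$. For $\mu\in\Lambda(\delta)$, the second-order expansion reads

$$
\mathcal L_{\theta(s_k)}(x_k,\mu)=V(\bar\theta)+s_k\ell(\delta)+\tfrac12e_k^2\,p^\top H_\mu p+o(e_k^2).
$$

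Hence $p^\top H_\mu p\le-2\gamma$ for every $\mu\in\Lambda(\delta)$, contradicting (8).

*Step 2: cluster points solve the model.* The function $\Phi_s$ is constant on $D_s$. Call its value there $\sigma_s$. For $v\in\mathcal C(\delta)$, apply (1) at $\bar x+sv+s^2w$, with $w$ from Lemma 1. Since $\operatorname{dist}(v,D_s)$ is bounded by Step 1,

$$
\sigma_s+\gamma\operatorname{dist}(v,D_s)^2\le\Psi(v)+\varepsilon(s). \tag{15}
$$

Thus $\limsup\sigma_s\le\Psi^*:=\inf_{\mathcal C(\delta)}\Psi$.

Let $s_k\downarrow0$ and let $v_k\in D_{s_k}$ converge to $\hat v$. Lemma 1 gives $\hat v\in\mathcal C(\delta)$ and $\Psi(\hat v)\le\liminf\sigma_{s_k}\le\Psi^*$. Therefore $\hat v\in D$ and $\sigma_{s_k}\to\Psi^*$. By Step 1, every sequence $s_k\downarrow0$ has a subsequence along which such $v_k$ exist. It follows that $D\ne\emptyset$ and $\sigma_s\to\Psi^*$.

*Step 3: every solution of the model is a limit.* For $v\in D$, inequality (15) now gives $\operatorname{dist}(v,D_s)\to0$. Together with Step 2, this proves $D_s\to D$. Passing to the limit in (15) proves (14).

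Finally, suppose the second derivatives are locally Lipschitz, and choose bounded $v_s\in D_s$. By Lemma 1, $v_s$ is within $O(s)$ of $\mathcal C(\delta)$, and so $\sigma_s\ge\Psi^*-O(s)$. Then (15) gives $\operatorname{dist}(v,D_s)^2=O(s)$ for $v\in D$. ∎

The last lemma expresses the independence from the multiplier that underlies [4].

**Lemma 3.** *Suppose CRCQ holds. For $p\in\mathcal C(0)$, the value $p^\top H_\mu p$ is the same for all $\mu\in\Lambda$. For $\mu\in\Lambda(d)$, the function $Q_d-q_\mu(\cdot,d)$ is constant on $\mathcal C(d)$.*

*Proof.* Let $\mu,\mu'\in\Lambda(d)$, put $u=\mu-\mu'$, and let $\mathcal J$ be the support of $u$. Then $u^\top\Gamma=0$. Normal cones to an interval at two distinct points intersect only in $0$. Hence (4) gives $(\Gamma v+Gd)_{\mathcal J}=0$ for all $v\in\mathcal C(d)$.

Take $v,v'\in\mathcal C(d)$ and set $p=v-v'$, so that $\Gamma_{\mathcal J}p=0$. For any direction $\xi$, let $\Gamma(s)$ be $\nabla_xc$ evaluated at $(\bar x,\bar\theta)+s\xi$. Constant rank provides $p(s)\in\ker\Gamma_{\mathcal J}(s)$ with $p(s)\to p$. Dividing the identity $u^\top(\Gamma(s)-\Gamma)p(s)=0$ by $s$ and letting $s\to0$ gives

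$$
\sum_iu_i\nabla^2c_i[\xi,(p,0)]=0.
$$

With $\xi=(v+v',2d)$, this says that $q_\mu-q_{\mu'}$ takes the same value at $(v,d)$ and $(v',d)$. The second claim follows. Taking $d=0$ and $v'=0$ gives the first. ∎

### B. Proof of Proposition 1

*Step 1: bounded multipliers.* Let $x^*$ be a local minimizer of $P_1(\theta)$, with $(x^*,\theta)$ near $(\bar x,\bar\theta)$ and $\theta\in\Theta$. By condition 1, $x^*$ locally minimizes $f_\theta+\kappa_0r_\theta$, where $\kappa_0$ is $\beta$ times a common Lipschitz constant of the functions $f_\theta$. As in Section III, $x^*$ has a multiplier with $\|\mu\|_\infty\le\kappa_0$. Set $\kappa=\kappa_0+2$.

*Step 2: growth in $Ex$.* We claim that there is $\alpha>0$ such that

$$
\varphi_\theta(x)-f_\theta(x^*)\ge r_\theta(x)+\alpha\|E(x-x^*)\|^2 \tag{16}
$$

for all such $(x^*,\theta)$ and all $x$, provided $(x,x^*,\theta)$ is close enough to $(\bar x,\bar x,\bar\theta)$.

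Otherwise, (16) fails with $\alpha=1/k$ along a sequence $(x_k,x_k^*,\theta_k)\to(\bar x,\bar x,\bar\theta)$. We may assume that the multipliers $\mu_k$ from Step 1 converge to some $\mu\in\mathcal M$. Put $\Delta_k=x_k-x_k^*$ and $e_k=\|E\Delta_k\|$. Then

$$
\big[\mathcal L_{\theta_k}(x_k,\mu_k)-\mathcal L_{\theta_k}(x_k^*,\mu_k)\big]+\big[(\kappa_0+1)r_{\theta_k}(x_k)-\mu_k^\top c_{\theta_k}(x_k)\big]<e_k^2/k. \tag{17}
$$

Write $H_\mu=E^\top\hat H_\mu E$, where $\hat H_\mu$ is the Hessian of $\hat f_{\bar\theta}+\mu^\top\hat c_{\bar\theta}$ at $E\bar x$. By stationarity at $x_k^*$, the first bracket is $\frac12(E\Delta_k)^\top\hat H_\mu E\Delta_k+o(e_k^2)$, and it vanishes if $e_k=0$. The second bracket is at least

$$
\sum_{i\in\mathcal I}\min(\mu_{k,i},1)\,|g_{\theta_k,i}(x_k)|+\|h_{\theta_k}(x_k)\|_1\ge0 .
$$

Let $\mathcal J$ index the equalities and the inequalities with $\mu_i>0$. It follows that $e_k>0$ and $c_{\theta_k,\mathcal J}(x_k)=O(e_k^2)$. By complementarity, $c_{\theta_k,\mathcal J}(x_k^*)=0$ for large $k$. The structure of $c$ then gives $\Gamma_{\mathcal J}\Delta_k=o(e_k)$.

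Along a subsequence, $(E\Delta_k,\Gamma_{\mathcal J}\Delta_k)/e_k\to(\eta,0)$ with $\|\eta\|=1$. The range of a matrix is closed, so some $p$ satisfies $Ep=\eta$ and $\Gamma_{\mathcal J}p=0$. Dividing (17) by $e_k^2$ gives $p^\top H_\mu p\le0$. This contradicts condition 2 and proves (16).

*Step 3: distance to the solution set.* We use Hoffman's bound in the manner of [20]. Choose $B$ so small that, for $\theta\in\Theta$ near $\bar\theta$, (16) applies on $B$ and the inequalities outside $\mathcal I$ are inactive on $B$.

Condition 1 gives feasible points converging to $\bar x$ as $\theta\to\bar\theta$ in $\Theta$. Therefore $X(\theta)\ne\emptyset$ and $V(\theta)\to V(\bar\theta)$. Choose $\tilde x\in X(\theta)$. Its cluster points as $\theta\to\bar\theta$ lie in $X(\bar\theta)$, on which $Ex=E\bar x$ by (16) with $x^*=\bar x$. Hence $E\tilde x\to E\bar x$.

The set

$$
\mathcal Z=\{z:Ez=E\tilde x,\ f_\theta(z)\le V(\theta),\ g_{\theta,\mathcal I}(z)\le0,\ h_\theta(z)=0\}
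$$

is a nonempty polyhedron whose coefficient matrix does not depend on $\theta$. Hoffman's bound gives

$$
\operatorname{dist}(x,\mathcal Z)\le C\big(\|E(x-\tilde x)\|+(f_\theta(x)-V(\theta))_++r_\theta(x)\big).
$$

The right side tends to zero as $(x,\theta)\to(\bar x,\bar\theta)$. So the projection $x^*$ of $x$ onto $\mathcal Z$ is interior to $B$, belongs to $X(\theta)$, and is a local minimizer.

Put $e=\varphi_\theta(x)-V(\theta)$. By (16), $e\ge0$ and

$$
\operatorname{dist}(x,X(\theta))\le C\big(\sqrt{e/\alpha}+2e\big).
$$

Since $e\le1$ near $(\bar x,\bar\theta)$, this implies (1). ∎

### C. Proof of Proposition 2

Take $(\delta,\delta')=(d,0)$ and $s=t$, so that $\Psi=Q_d$. Put $\varrho=R\|d\|$. The vector $v_t=(x^\rho(\bar\theta+td)-\bar x)/t$ minimizes $\Phi_t(v)+\rho\sqrt t\,\|v\|^{5/2}$ over $\|v\|\le\varrho$.

Let $v^*$ be a least-norm solution of (7), and choose $v_0\in\mathcal C(d)$ with $\|v_0\|<\varrho$. Take $w$ from Lemma 1 for $v^*$, and let $\tau=\|w\|/(\varrho-\|v_0\|)$. For small $t$, the point $v^*+t(w+\tau(v_0-v^*))$ has norm at most $\varrho$. Comparing $v_t$ with it gives

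$$
\Phi_t(v_t)+\rho\sqrt t\,\|v_t\|^{5/2}\le Q_d(v^*)+\rho\sqrt t\,\|v^*\|^{5/2}+O(t).
$$

By Lemma 1, $v_t$ is within $O(t)$ of a point of $\mathcal C(d)$. Moving that point a distance $O(t)$ toward $v_0$ gives a feasible point $\hat v_t$ of (7) with $\|\hat v_t-v_t\|=O(t)$. The lower bound in Lemma 1 now yields

$$
\big[Q_d(\hat v_t)-Q_d(v^*)\big]+\rho\sqrt t\,\big[\|\hat v_t\|^{5/2}-\|v^*\|^{5/2}\big]\le O(t).
$$

The first bracket is nonnegative and the second is bounded. Hence the first tends to zero and the second is at most $O(\sqrt t)$. Every cluster point of $v_t$ is therefore a least-norm solution of (7).

Under Assumption 2, the solution set of (7) is closed and convex, so it has a unique point of least norm. Since $v_t$ is bounded, it converges to that point. ∎

### D. Proof of Theorem 1

Item 1 is Lemma 2 with $(\delta,\delta')=(d,0)$ and $s=t$.

For item 2, we first check the claim about Assumption 2. For $v\in\mathcal C(d)$ and $p\in\mathcal C(0)$, the function $\tau\mapsto Q_d(v+\tau p)$ is convex on $[0,\infty)$, so it has an affine minorant. Dividing by $\tau^2$ and letting $\tau\to\infty$ gives (8). The set $D(d)$ is then nonempty, closed, and convex, so its least-norm element is unique.

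Now write $\theta_t=\bar\theta+td$, $x_t=x(\theta_t)$, and $x_t^\rho=x^\rho(\theta_t)$. By (9), $\|x_t-\bar x\|/t\to\|v^*\|$, and all cluster points of $(x_t-\bar x)/t$ lie in $D(d)$. Hence $x'(\bar\theta;d)=v^*$.

For small $t$, the point $x_t$ is therefore feasible for $P_2(\theta_t)$, and $\varphi_{\theta_t}(x_t)=V(\theta_t)$. Optimality of $x_t^\rho$ and (1) give

$$
\gamma\operatorname{dist}(x_t^\rho,X(\theta_t))^2+\rho\|x_t^\rho-\bar x\|^{5/2}\le\rho\|x_t-\bar x\|^{5/2}.
$$

Thus $\|x_t^\rho-\bar x\|\le\|x_t-\bar x\|$ and $\operatorname{dist}(x_t^\rho,X(\theta_t))=O(t^{5/4})$. The quotient $(x_t^\rho-\bar x)/t$ is bounded, and each of its cluster points lies in $D(d)$ and has norm at most $\|v^*\|$. So it converges to $v^*$.

For item 3, take $(\delta,\delta')=(0,d)$ and $s=\sqrt t$. Lemma 2 applies because of (12), and gives the stated limit. It remains to show that $0$ is not a minimizer.

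Let $p\in\mathcal C(0)$ violate (8). Each vertex $\mu$ of $\Lambda$ either satisfies $\nabla_\theta\mathcal L(\mu)d<\ell(d)$, or lies in $\Lambda(d)$ and satisfies $p^\top H_\mu p<0$. There are finitely many vertices, so $\Psi(\tau p)<\ell(d)=\Psi(0)$ for small $\tau>0$. ∎

### E. Proof of Theorem 2

*Item 1.* Lemma 3 and (12) give $p^\top H_\mu p\ge0$ for all $p\in\mathcal C(0)$ and $\mu\in\Lambda$. Hence (8) holds for every $d$.

Any pair $(\hat x,\hat\theta)$ near $(\bar x,\bar\theta)$ with $\hat x\in X(\hat\theta)$ can serve as the nominal point, with the same $B$, $\kappa$, and $\gamma$. Consider the models at such a pair for a unit vector $d$. By CRCQ, rows of $\nabla_xc$ that are independent at $(\hat x,\hat\theta)$ are independent at $(\bar x,\bar\theta)$. The Hoffman constants of the systems (4) are thus bounded uniformly on a small neighborhood.

Let $C$ denote constants independent of the pair and of $d$. Hoffman's bound provides $v_0\in\mathcal C(d)$ with $\|v_0\|\le C$, and places every $v\in\mathcal C(d)$ within distance $C$ of $\mathcal C(0)$. The Hessians are uniformly bounded and their quadratic forms are nonnegative on $\mathcal C(0)$. Consequently,

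$$
Q_d(v_0)\le C,\qquad Q_d(v)\ge-C(1+\|v\|)\quad\text{for }v\in\mathcal C(d).
$$

For $v\in D(d)$ nearest to $v_0$, inequality (14) gives $\gamma\|v-v_0\|^2\le C(1+\|v\|)$. Thus $\|v\|<L$ for a uniform constant $L$. By (9),

$$
\operatorname{dist}(\hat x,X(\hat\theta+td))\le Lt\qquad\text{for all sufficiently small }t>0. \tag{18}
$$

Next, the graph of $X$ is closed near $(\bar\theta,\bar x)$. Indeed, for $\theta$ near $\bar\theta$ and $\theta_k\to\theta$, relations (1) and (13) give $V(\theta_k)\le\varphi_{\theta_k}(x(\theta))\to V(\theta)$. Limits of points of $X(\theta_k)$ are therefore feasible and optimal.

Take $\theta_0,\theta_1,x_0$ as in the statement, put $\theta_\tau=\theta_0+\tau(\theta_1-\theta_0)$, and consider

$$
T=\{\tau\in[0,1]:\operatorname{dist}(x_0,X(\theta_\tau))\le L\tau\|\theta_1-\theta_0\|\}.
$$

This set contains $0$ and is closed. Let $\tau$ be its maximum. If $\tau<1$, applying (18) at a point of $X(\theta_\tau)$ nearest to $x_0$ produces a larger element of $T$. Hence $1\in T$, which is the Lipschitz estimate. Combining it with Lemma 2 gives convergence as $t\downarrow0$ and $d'\to d$.

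*Item 2.* Any $v\in D(d)$ is a limit of feasible difference quotients, so it satisfies the linearized constraints. For $\mu\in\mathcal M$, this gives

$$
\nabla_\theta\mathcal L(\mu)d=m_\mu(v,d)\le\nabla_xf\,v+\nabla_\theta f\,d .
$$

The linear program is thus feasible and bounded, so it has a maximizer.

Given a maximizer $\mu$, increase $\kappa$ until $\|\mu\|_\infty<\kappa$. This does not change $D(d)$, which is the limit in (9). Now $\mu\in\Lambda(d)$, and (4) identifies $\mathcal C(d)$ with the feasible set of (10). By Lemma 3, $Q_d$ and the objective of (10) differ by a constant on that set.

*Item 3.* Let $J=\nabla_\theta x(\bar\theta)$. Each component of $c_\theta(x(\theta))$ has a local maximum at $\bar\theta$, so

$$
\Gamma J+G=0. \tag{19}
$$

It follows that $\nabla_\theta\mathcal L(\mu)=\nabla_\theta f+\nabla_xf\,J$ on $\mathcal M$. Every multiplier is therefore a maximizer for every $d$.

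Fix $\mu\in\mathcal M$ and take $\kappa>\|\mu\|_\infty$, so that $\mathcal C(0)$ is the critical cone. The feasible set of (10) is $Jd+\mathcal C(0)$, and $Jd$ is a least-norm solution by (9). Moving from $Jd$ to $Jd+\tau p$, with $p\in\mathcal C(0)$ and $\tau\ge0$, changes the objective by

$$
\tau\,p^\top(H_\mu J+S_\mu)d+\tfrac12\tau^2p^\top H_\mu p .
$$

This is nonnegative for both $d$ and $-d$, so $p^\top(H_\mu J+S_\mu)=0$. Since $\ker\Gamma\subseteq\mathcal C(0)$, we can write $H_\mu J+S_\mu=-\Gamma^\top Z$ with $\Pi_{\mathcal U}Z=0$.

If also $p^\top H_\mu p=0$, the whole ray $Jd+\tau p$ lies in $D(d)$. Minimality of the norm gives $p^\top Jd\ge0$ for every $d$, and hence $p^\top J=0$. Thus $\Pi_{\mathcal P}J=0$, and $(J,Z)$ solves (6).

To prove nonsingularity, let $(v,\zeta)$ solve the homogeneous system. Then $\Gamma v=\rho_2\Pi_{\mathcal U}\zeta$ lies in both $\mathcal U^\perp$ and $\mathcal U$, so it is zero. Multiplying the first block row by $v^\top$ gives

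$$
v^\top H_\mu v+\rho_1\|\Pi_{\mathcal P}v\|^2=0.
$$

Both terms are nonnegative because $v\in\mathcal C(0)$. So $v\in\mathcal P$ and $\Pi_{\mathcal P}v=0$, which forces $v=0$. Then $\zeta\in\mathcal U$ and $\Pi_{\mathcal U}\zeta=0$, so $\zeta=0$.

*Item 4.* Necessity follows from (19). Conversely, the range inclusion makes $\nabla_\theta\mathcal L(\mu)$ constant on $\mathcal M$. We may therefore use a strictly complementary $\mu$ in (10) for all $d$. That QP has only equality constraints, and $H_\mu$ is positive semidefinite on $\ker\Gamma$. Hence

$$
D(d)=\{v:\Gamma v+Gd=0,\ H_\mu v+S_\mu d\in\operatorname{range}\Gamma^\top\}.
$$

These sets are nonempty and their graph is a linear subspace. Their least-norm elements are thus unique and have the form $Jd$ for a matrix $J$. By item 1, $(x(\bar\theta+td')-\bar x)/t\to Jd$ as $t\downarrow0$ and $d'\to d$. Compactness of the unit sphere turns this into differentiability of $x(\cdot)$ at $\bar\theta$. ∎
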